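# A Short Proof of the Consistency Criterion for Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-label methods are usually trained with one loss and evaluated with another. Gao and Zhou proved that convergence of the surrogate risk forces convergence to the Bayes risk exactly when the surrogate satisfies a pointwise condition, *multi-label consistency*. Earlier proofs of such criteria measure the gap in the pointwise condition, and then show that it is either uniform over the simplex or measurable in the instance. They also interchange an infimum with an expectation. In this paper, we give a short proof that needs none of these steps. Its only lemma says that a nearly optimal predictor gains little by switching to a fixed score vector wherever that vector does better. The same lemma recovers the distribution-free bound that the original proof yields along the way. We also show that boundedness of the target loss, which is implicit in the original statement and holds for all the standard criteria, cannot be omitted.

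*Keywords:* Multi-Label Learning, Surrogate Loss, Bayes Consistency, Calibration

## 1. Introduction

In multi-label learning, an instance may carry several labels at once. Predictions are judged by criteria such as ranking loss and hamming loss, which take finitely many values and are hard to optimize. Algorithms therefore minimize a continuous surrogate, and one needs to know when doing so also minimizes the criterion of interest.

Gao and Zhou (2013, Theorem 4) gave a necessary and sufficient condition: for each label distribution, the score vectors that are not Bayes predictions must have surrogate risk bounded away from the optimum. Their results on ranking loss and hamming loss all rest on this theorem. This paper simplifies its proof.

### 1.1. Our Contributions

We prove the theorem from the definitions, for an arbitrary measurable instance space, without assuming that the surrogate is convex or attains its infimum. The proof compares a predictor with one constant score vector at a time, so it never has to construct a nearly optimal predictor or quantify the gap in the condition. It uses only the monotone and bounded convergence theorems.

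Two supplements, neither needed for the proof, show that no strength is lost. First, the statement is false for unbounded target losses, and we determine exactly which sequences still satisfy its conclusion in that case. Second, we recover the distribution-free excess risk bound that appears within the original proof.

### 1.2. Related Work

For binary classification, the equivalence between a pointwise condition and consistency was proved by Bartlett et al. (2006). Beyond the binary case, the proofs we know follow two routes.

The first is due to Zhang (2004) and Tewari and Bartlett (2007). One proves that the conditional Bayes surrogate risk is continuous, obtains a uniform gap by compactness, and integrates using a convex envelope and Jensen's inequality. Gao and Zhou (2013) follow this route through their Lemmas 5 and 6 and Corollary 26 of Zhang (2004). Ramaswamy and Agarwal (2016) extend the argument of Tewari and Bartlett to general loss matrices. Related uniform results were obtained by Duchi et al. (2013), Calauzènes et al. (2013), and Yang and Koyejo (2020).

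The second route, due to Steinwart (2007, Theorems 2.8 and 3.3), is the simplest we know and the closest to ours. Duchi et al. (2013, Section 3.1) noted that it gives sufficiency for losses with finite range. It lets the gap depend on the instance, and the insight that uniformity is unnecessary for bounded losses is Steinwart's. The route needs a positive gap that is measurable in the instance. It also needs measurable predictors that nearly minimize the conditional risk at almost every instance, so that infimum and expectation can be interchanged. Our proof removes both steps.

The devices we use are classical. Gluing two measurable functions along a measurable set also underlies the general interchange theorem (Rockafellar and Wets, 1998, Theorem 14.60), and extracting a subsequence with summable errors is a textbook way to obtain almost sure convergence. Our observation is that gluing with a single constant is all the theorem requires. For necessity, we keep the easy argument of Gao and Zhou (2013) and their predecessors.

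### 1.3. Organization

Section 2 fixes notation, and Section 3 contains the whole proof of the theorem. Section 4 gives the two supplements, one lemma for which is proved in Section 5. Section 6 compares the proofs and concludes.

## 2. Preliminaries

Let $\mathcal X$ be a non-empty measurable space, let $\mathcal Y=\{+1,-1\}^q$, and let $\Lambda$ be the simplex of probability vectors on $\mathcal Y$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let $\boldsymbol p(\boldsymbol x)\in\Lambda$ be a measurable version of the conditional law of $\boldsymbol y$ given $\boldsymbol x$. A *predictor* is a measurable map $\boldsymbol f\colon\mathcal X\to\mathbb R^K$. We write $\boldsymbol u,\boldsymbol v$ for fixed score vectors in $\mathbb R^K$, and set $(a)_+=\max(a,0)$.

The target loss $L$ and the surrogate $\Psi$ are real-valued Borel functions on $\mathbb R^K\times\mathcal Y$. Any rule converting scores into labels is absorbed into $L$.

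**Definition 1.** *A loss is below-bounded if its values have a finite lower bound. It is distinguishable if there is $\gamma>0$ such that any two distinct values differ by at least $\gamma$.*

As in Gao and Zhou (2013), we assume throughout that $L$ is below-bounded and distinguishable, that $\Psi$ is below-bounded, and that each $\Psi(\cdot,\boldsymbol y)$ is continuous. The conditional risks are

$$l(\boldsymbol p,\boldsymbol u)=\sum_{\boldsymbol y}p_{\boldsymbol y}L(\boldsymbol u,\boldsymbol y),\qquad W(\boldsymbol p,\boldsymbol u)=\sum_{\boldsymbol y}p_{\boldsymbol y}\Psi(\boldsymbol u,\boldsymbol y),$$

with infima $l^*(\boldsymbol p)$ and $W^*(\boldsymbol p)$ over $\boldsymbol u$. The set of Bayes predictions is

$$\mathcal A(\boldsymbol p)=\{\boldsymbol u\colon l(\boldsymbol p,\boldsymbol u)=l^*(\boldsymbol p)\}.$$

Omitting the argument $\boldsymbol x$ of $\boldsymbol p$ and $\boldsymbol f$, the risks are

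$$R(\boldsymbol f)=\mathbb E_{\boldsymbol x}[l(\boldsymbol p,\boldsymbol f)],\qquad R_\Psi(\boldsymbol f)=\mathbb E_{\boldsymbol x}[W(\boldsymbol p,\boldsymbol f)].$$

Their infima over all predictors are $R^*$ and $R_\Psi^*$. Both are finite, because the losses are below-bounded and constant predictors have finite risk.

## 3. Multi-Label Consistency

We recall the condition of Gao and Zhou (2013), with the convention $\inf\emptyset=+\infty$.

**Definition 2.** *The surrogate $\Psi$ is multi-label consistent w.r.t. $L$ if every $\boldsymbol p\in\Lambda$ satisfies*

$$W^*(\boldsymbol p)<\inf\{W(\boldsymbol p,\boldsymbol u)\colon\boldsymbol u\notin\mathcal A(\boldsymbol p)\}.\tag{1}$$

Every criterion in their paper depends on the scores only through an ordering of the labels (with ties) or a predicted label set, and is therefore bounded. We state this hypothesis explicitly, since Proposition 5 shows that the theorem fails without it.

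**Theorem 3** (Gao and Zhou, 2013, Theorem 4)**.** *Let $L$ be bounded. Then $\Psi$ is multi-label consistent w.r.t. $L$ if and only if, for every distribution $\mathcal D$ and every sequence of predictors $\{\boldsymbol f_n\}$,*

$$R_\Psi(\boldsymbol f_n)\to R_\Psi^*\quad\text{implies}\quad R(\boldsymbol f_n)\to R^*.\tag{2}$$

The proof uses one lemma.

**Lemma 4.** *For every predictor $\boldsymbol f$ and every $\boldsymbol u\in\mathbb R^K$,*

$$\mathbb E_{\boldsymbol x}\big[\big(W(\boldsymbol p,\boldsymbol f)-W(\boldsymbol p,\boldsymbol u)\big)_+\big]\le R_\Psi(\boldsymbol f)-R_\Psi^*.$$

**Proof:** We may assume $R_\Psi(\boldsymbol f)<\infty$. Let $\boldsymbol g$ equal $\boldsymbol u$ on the measurable set where $W(\boldsymbol p,\boldsymbol u)<W(\boldsymbol p,\boldsymbol f)$, and $\boldsymbol f$ elsewhere. The left side equals $R_\Psi(\boldsymbol f)-R_\Psi(\boldsymbol g)$, and $R_\Psi(\boldsymbol g)\ge R_\Psi^*$. □

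**Proof of Theorem 3:** ("⇒") Suppose $R_\Psi(\boldsymbol f_n)\to R_\Psi^*$, and let $\rho=\limsup_n R(\boldsymbol f_n)$. It suffices to show $\rho\le R^*$. Pass to a subsequence along which $R(\boldsymbol f_n)\to\rho$ and $R_\Psi(\boldsymbol f_n)-R_\Psi^*\le2^{-n}$. By Lemma 4, for each $\boldsymbol u$,

$$\mathbb E_{\boldsymbol x}\Big[\sum_{n\ge1}\big(W(\boldsymbol p,\boldsymbol f_n)-W(\boldsymbol p,\boldsymbol u)\big)_+\Big]\le1,$$

so the terms of this series tend to zero almost surely. Since $\mathbb Q^K$ is countable, almost every $\boldsymbol x$ satisfies

$$\limsup_n W(\boldsymbol p,\boldsymbol f_n)\le\inf_{\boldsymbol u\in\mathbb Q^K}W(\boldsymbol p,\boldsymbol u)=W^*(\boldsymbol p),$$

where the equality follows from the continuity of $\Psi$. At such an $\boldsymbol x$, Eqn. (1) forces $\boldsymbol f_n\in\mathcal A(\boldsymbol p)$, that is, $l(\boldsymbol p,\boldsymbol f_n)=l^*(\boldsymbol p)$, for all large $n$. Bounded convergence now gives, for every predictor $\boldsymbol g$,

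$$\rho=\mathbb E_{\boldsymbol x}\big[\lim_n l(\boldsymbol p,\boldsymbol f_n)\big]\le\mathbb E_{\boldsymbol x}[l(\boldsymbol p,\boldsymbol g)]=R(\boldsymbol g).$$

Hence $\rho\le R^*$.

("⇐") If Eqn. (1) fails at $\boldsymbol p$, choose $\boldsymbol u_n\notin\mathcal A(\boldsymbol p)$ with $W(\boldsymbol p,\boldsymbol u_n)\to W^*(\boldsymbol p)$. Let $\boldsymbol y$ have law $\boldsymbol p$ independently of $\boldsymbol x$, so that $R_\Psi^*=W^*(\boldsymbol p)$ and $R^*=l^*(\boldsymbol p)$. The constant predictors $\boldsymbol f_n\equiv\boldsymbol u_n$ satisfy $R_\Psi(\boldsymbol f_n)\to R_\Psi^*$. Being bounded and distinguishable, $L$ takes finitely many values. Thus the numbers $R(\boldsymbol f_n)=l(\boldsymbol p,\boldsymbol u_n)$ lie in a finite set and all exceed $R^*$, so Eqn. (2) fails. □

Intuitively, no fixed score vector can keep beating a minimizing sequence on a set of positive probability, and countably many score vectors suffice to test optimality at every instance.

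The proof uses Eqn. (1) only at the vectors $\boldsymbol p(\boldsymbol x)$ that occur. Hence, for any $\Lambda_0\subseteq\Lambda$, Eqn. (1) holds on $\Lambda_0$ if and only if Eqn. (2) holds for all distributions with $\boldsymbol p(\boldsymbol x)\in\Lambda_0$ almost surely. This includes the *dominating setting* of Gao and Zhou (2013), where $\Lambda_0=\{\boldsymbol p\colon\max_{\boldsymbol y}p_{\boldsymbol y}>1/2\}$ is not compact.

## 4. Scope of the Criterion

### 4.1. Consistency w.r.t. Unbounded Losses

Necessity of Eqn. (1) does not require boundedness. If $L\ge B$ and $l(\boldsymbol p,\boldsymbol u)\le c$, then $L(\boldsymbol u,\boldsymbol y)\le B+(c-B)/p_{\boldsymbol y}$ whenever $p_{\boldsymbol y}>0$. So $l(\boldsymbol p,\cdot)$ takes finitely many values below any level, which is enough for the argument above. Sufficiency does require it.

**Proposition 5.** *There are a below-bounded, distinguishable loss $L$ and a convex, multi-label consistent surrogate $\Psi$ for which Eqn. (2) fails.*

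**Proof:** Take $K=1$, $L(u,\boldsymbol y)=\lfloor u^4\rfloor$ and $\Psi(u,\boldsymbol y)=u^2$. Then $\mathcal A(\boldsymbol p)=(-1,1)$, Eqn. (1) reads $0<1$, and $R^*=R_\Psi^*=0$. Let $x$ be uniform on $[0,1]$, and let $f_n$ equal $n$ on $[0,n^{-4}]$ and $0$ elsewhere. Then $R_\Psi(f_n)=n^{-2}\to0$, whereas $R(f_n)=1$. □

Large losses on small sets are the only obstruction.

**Proposition 6.** *Let $\Psi$ be multi-label consistent w.r.t. a possibly unbounded $L$, and let $R_\Psi(\boldsymbol f_n)\to R_\Psi^*$. Then $R(\boldsymbol f_n)\to R^*$ if and only if $\{l(\boldsymbol p,\boldsymbol f_n)\}_{n\ge n_0}$ is uniformly integrable for some $n_0$.*

**Proof:** Given uniform integrability, use Vitali's convergence theorem in place of bounded convergence in the proof of Theorem 3. Conversely, suppose $R(\boldsymbol f_n)\to R^*$. The proof of Lemma 4 applies equally to $L$, so $z_n=(l(\boldsymbol p,\boldsymbol f_n)-l(\boldsymbol p,\boldsymbol 0))_+$ tends to zero in mean. Uniform integrability follows from

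$$\inf L\le l(\boldsymbol p,\boldsymbol f_n)\le\max_{\boldsymbol y}L(\boldsymbol 0,\boldsymbol y)+z_n.\qquad\square$$

### 4.2. A Distribution-Free Bound

The original proof passes through a bound that holds for all distributions at once. This bound is not part of Theorem 3, but it also follows from Lemma 4. By shifting and rescaling, we may take a bounded $L$ to have values in $[0,1]$.

**Theorem 7.** *Let $0\le L\le1$ and let $\Psi$ be multi-label consistent w.r.t. $L$. For every $\epsilon\in(0,1)$ there is $C_\epsilon\in(0,\infty)$ such that, for all $\mathcal D$ and all predictors $\boldsymbol f$,*

$$R(\boldsymbol f)-R^*\le\epsilon+C_\epsilon\big(R_\Psi(\boldsymbol f)-R_\Psi^*\big).$$

We need the following lemma, which is proved in Section 5. It says that finitely many score vectors suffice to test optimality up to $\epsilon$.

**Lemma 8.** *Under the hypotheses of Theorem 7, for every $\epsilon\in(0,1)$ there are $\boldsymbol u_1,\dots,\boldsymbol u_N\in\mathbb R^K$ and $t_1,\dots,t_N>0$ such that, for all $\boldsymbol p\in\Lambda$ and $\boldsymbol v\in\mathbb R^K$,*

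$$l(\boldsymbol p,\boldsymbol v)-l^*(\boldsymbol p)\le\epsilon+\sum_{i=1}^N\frac{\big(W(\boldsymbol p,\boldsymbol v)-W(\boldsymbol p,\boldsymbol u_i)\big)_+}{t_i}.\tag{3}$$

**Proof of Theorem 7:** Let $\boldsymbol g$ be any predictor. Apply Eqn. (3) to $\boldsymbol p(\boldsymbol x)$ and $\boldsymbol v=\boldsymbol f(\boldsymbol x)$, and use $l^*(\boldsymbol p)\le l(\boldsymbol p,\boldsymbol g)$. Taking expectations and applying Lemma 4 to each term bounds $R(\boldsymbol f)-R(\boldsymbol g)$ as claimed, with $C_\epsilon=\sum_i1/t_i$. Now let $R(\boldsymbol g)\to R^*$. □

The function $\eta(z)=\inf_{0<\epsilon<1}(\epsilon+C_\epsilon z)$ is concave on $[0,\infty)$, and $\eta(z)\to\eta(0)=0$ as $z\to0$. Theorem 7 thus gives $R(\boldsymbol f)-R^*\le\eta(R_\Psi(\boldsymbol f)-R_\Psi^*)$, which is the form obtained by Gao and Zhou (2013).

## 5. Proof of Lemma 8

After adding a constant, we may assume $\Psi\ge0$. Fix $\boldsymbol r\in\Lambda$. By Eqn. (1), there are $\boldsymbol u$ and $c>0$ such that $W(\boldsymbol r,\boldsymbol v)\ge W(\boldsymbol r,\boldsymbol u)+c$ for all $\boldsymbol v\notin\mathcal A(\boldsymbol r)$. Choose $t\in(0,\epsilon]$ so small that

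$$(1-t)c-t\max_{\boldsymbol y}\Psi(\boldsymbol u,\boldsymbol y)\ge t.\tag{4}$$

The set

$$U_{\boldsymbol r}=\{(1-t)\boldsymbol r+t\boldsymbol s\colon\boldsymbol s\in\Lambda\}=\{\boldsymbol p\in\Lambda\colon p_{\boldsymbol y}\ge(1-t)r_{\boldsymbol y}\text{ for all }\boldsymbol y\}$$

is a neighborhood of $\boldsymbol r$ in $\Lambda$, since each constraint is either vacuous or strict at $\boldsymbol r$. Let $\boldsymbol p\in U_{\boldsymbol r}$. Linearity of $l$ and $W$ in their first argument gives two cases.

- If $\boldsymbol v\in\mathcal A(\boldsymbol r)$, then $l(\boldsymbol p,\boldsymbol v)\le(1-t)l^*(\boldsymbol r)+t\le l^*(\boldsymbol p)+\epsilon$.
- If $\boldsymbol v\notin\mathcal A(\boldsymbol r)$, then $W(\boldsymbol p,\boldsymbol v)-W(\boldsymbol p,\boldsymbol u)\ge t$ by Eqn. (4), while $l(\boldsymbol p,\boldsymbol v)-l^*(\boldsymbol p)\le1$.

In both cases,

$$l(\boldsymbol p,\boldsymbol v)-l^*(\boldsymbol p)\le\epsilon+\big(W(\boldsymbol p,\boldsymbol v)-W(\boldsymbol p,\boldsymbol u)\big)_+/t.$$

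Finitely many sets $U_{\boldsymbol r}$ cover the compact simplex, and the corresponding pairs $(\boldsymbol u,t)$ satisfy Eqn. (3). □

## 6. Conclusion and Future Work

The consistency criterion for multi-label learning follows from comparing a minimizing sequence with constant score vectors. Table 1 lists the steps that each proof of sufficiency needs.

Table 1: Steps in the proofs of sufficiency, where √ marks a step that is used.

| Step | Gao and Zhou (2013) | Via Steinwart (2007) | Section 3 |
|---|:-:|:-:|:-:|
| Continuity of $W^*$ on $\Lambda$ | √ | | |
| Uniform gap by compactness | √ | | |
| Convex envelope and Jensen's inequality | √ | | |
| Measurable instance-wise gap | | √ | |
| Interchange $R_\Psi^*=\mathbb E_{\boldsymbol x}[W^*(\boldsymbol p)]$ | √ | √ | |
| Final passage to the limit under the integral | | √ | √ |
| Switching to one constant (Lemma 4) | | | √ |

The constant in Theorem 7 comes from a finite cover and is not explicit. It would be useful to know whether a careful choice of the vectors in Lemma 8 gives sharp rates for specific surrogates of partial ranking loss and hamming loss.
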